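# Time of Recall in an Associative Memory Model

Claude

*Autonomous unpublished manuscript*

We determine how many synchronous steps a Hopfield network needs to correct a linear number of arbitrary errors. For $n$ neurons, a $d$-regular interconnection graph with small nontrivial eigenvalues, and $m\le cd/\log n$ random memories, the answer is of order

$$\frac{\log n}{\log d}+\log\frac{\log d}{\log (d/m)}+\log^* m,$$

and no $d$-regular graph does better. We also find the leading constant of each term in ranges where it dominates. The main tool is that every sufficiently thin set of errors has an exact predecessor, so that the dynamics can be run backwards.

## 1. INTRODUCTION

An associative memory restores a stored item from a corrupted copy. One may ask how many items it holds, how many errors it tolerates, and how long the restoration takes. This paper is about the last question.

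We work with Hopfield's model [5] on a simple $d$-regular graph $G$ with vertex set $V$, $|V|=n$. The vertices are the neurons, and a *state* is a vector $x\in\{\pm1\}^V$. The *fundamental memories* $v^1,\dots,v^m$ are independent, uniformly distributed states. An edge $\{j,k\}$ has weight $w_{jk}=\sum_i v^i_jv^i_k$, and all other weights are zero. A *synchronous step* replaces every $x_j$ by $\operatorname{sgn}(\sum_k w_{jk}x_k)$, where $\operatorname{sgn}0=1$. We stay in the range of exact recall,

$$1\le m\le c_0\,d/\log n, \tag{1}$$

where $c_0\le 1/16$ is a small absolute constant.

*Recall Time.* Fix a sufficiently small $\rho_0>0$. The *recall time* $T$ is the least $t$ such that $t$ steps take **every** state within Hamming distance $\rho_0n$ of $v^1$ to $v^1$. If there is no such $t$, then $T=\infty$.

Errors may linger because the graph is sparse, or because the other memories interfere. How much delay is due to each cause, and can a good choice of the graph remove the second?

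## 2. PREVIOUS RESULTS

For the complete graph, the following is known.

- Under (1), *random* errors are corrected in one step (McEliece, Posner, Rodemich, and Venkatesh [11]).
- Arbitrary errors are corrected in $O(\log\log n)$ steps (Komlós and Paturi [6]). Burshtein [3] gives further upper bounds on the number of iterations.

General graphs were treated by Komlós and Paturi [7]. Let $d=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G$, and let $\mu=\max_{i\ge2}|\lambda_i|$.

- If $\mu\log n\le d^{1-\gamma}$ for a fixed $\gamma>0$, then $T=O(\log\log n+\log n/\log d)$.
- Löwe and Vermet [10] obtain a bound of the same form for irregular graphs.

These are upper bounds. In the other direction, [7] observes that about $n/\sqrt m$ well-placed errors prevent one-step convergence on the complete graph, and relates the time for a single memory to the diameter. Its informal summary suggests that two memories already cause a delay of $\log\log n$. We know of no earlier proof that interference causes any unbounded delay.

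## 3. THREE STAGES OF RECALL—SUMMARY

On a well-connected graph, the worst-case density $\rho$ of errors decreases in three stages.

- First, each step exponentiates $1/\rho$. This lasts about $\log^*m$ steps.
- Next, each step roughly squares $\rho$. This lasts about $\log_2(\log d/\log(d/m))$ steps.
- Finally, each step divides $\rho$ by a power of $d$. On a random graph the factor is about $d/\sqrt m$.

This has the following consequences.

- The $\log\log n$ bound of [6] is attained at the top of the range (1).
- For $m\le d^{1-\gamma}$, the term $\log\log n$ in [6, 7] can be replaced by $\log^*m$.
- No graph has bounded recall time unless $m$ is bounded.
- On sparse random graphs, loading the memory doubles the diameter term.

The three examples below show where the delays come from. The first is a complete argument, and the other two are only motivation.

EXAMPLE 1. If $v^1$ is stable without ties, then a neuron whose neighbours are all wrong is wrong after the next step. Hence, if a ball of radius $t$ is wrong initially, its centre is wrong at time $t$. The ball has at most $d^{t+1}$ vertices, so $T\ge \log n/\log d-O(1)$.

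EXAMPLE 2. A typical weight has size $\sqrt m$, so about $d/\sqrt m$ errors can make a given neuron wrong, as in [7]. One would like to produce these errors by earlier ones, and so on. But the weights have both signs, and unintended errors may cancel the intended ones. We therefore need to produce a prescribed set of errors *exactly*.

EXAMPLE 3. Take $v^1=(1,\dots,1)$, and corrupt the $\rho n$ neurons at which $v^2+\dots+v^{s+1}$ is largest. This resembles the mixture states of Amit, Gutfreund, and Sompolinsky [1]. The errors create a Gaussian-like disturbance of relative size about $\rho$. It overturns a set of the same kind, of density about $e^{-1/\rho^2}$.

Section 4 contains notation and the facts we quote. Section 5 states the results, and Section 6 proves them.

## 4. ERROR SETS AND RANDOM SUMS

Logarithms are natural unless a base is shown. We write $\log^*m$ for the least $t\ge1$ such that $t$ applications of $\log$ bring $m$ to at most 1. Put

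$$\ell=\log n,\qquad M=m-1,\qquad \alpha=m/d,\qquad a=\log(1/\alpha).$$

By (1), $\log\ell\le a\le\log d$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\rho_0$ and $\gamma$. We let $n\to\infty$, with $G$, $d$, and $m$ depending on $n$.

The adjacency matrix is $A$, and $N(k)$ is the neighbourhood of $k$. A set $I\subseteq V$ has complement $\bar I$, indicator $1_I$, and *density* $|I|/n$. For vectors, $(x,y)$ is the inner product, $|y|$ is the Euclidean norm, and $y_I$ is $y$ with the coordinates outside $I$ set to zero.

Multiplying the state of each neuron $j$ by $v_j^1$ turns $v^1$ into the all-ones vector. The weight matrix $W$ becomes

$$w_{jk}=A_{jk}\bigl(1+(u_j,u_k)\bigr),$$

where the $u_j=(v_j^1v_j^i)_{2\le i\le m}$ are independent and uniform in $\{\pm1\}^M$. We use this form from now on. It changes the rule for ties, on which none of our arguments depends.

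Write $w(j,I)=\sum_{k\in I}w_{jk}$ and $u(I)=\sum_{k\in I}u_k$. If $I$ is the set of errors, the input to neuron $j$ is $w(j,V)-2w(j,I)$. The set of errors one step later is denoted by $F(I)$, and $I$ is a *predecessor* of $F(I)$.

Besides the inequalities of Hoeffding, Chernoff, Bernstein, and Khintchine, we use the following facts.

(A) *Matrix deviation* [9, Theorem 1.1, applied to the $l_1$ ball].

$$\mathbf E\sup_{\|y\|_1\le1}\Bigl|\,\bigl|\textstyle\sum_j y_ju_j\bigr|-\sqrt M\,|y|\,\Bigr|\le C\sqrt\ell .$$

(B) *Symmetrization and contraction* [8, Lemma 6.3 and Theorem 4.12]. Let $f_k$ be independent random linear forms, and let $\epsilon_k$ be random signs independent of each other and of the $f_k$. If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then, over any bounded set of vectors $y$,

$$\mathbf E\sup_y\Bigl|\sum_k\bigl[\phi(f_k(y))-\mathbf E\phi(f_k(y))\bigr]\Bigr|\le4\,\mathbf E\sup_y\Bigl|\sum_k\epsilon_kf_k(y)\Bigr|.$$

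(C) *Hanson–Wright inequality* [15]. A quadratic form in independent random signs, with matrix $B$, exceeds its mean by more than $C(\sqrt t\,\|B\|_F+t\|B\|)$ with probability at most $2e^{-t}$. The norms are the Frobenius and operator norms.

(D) *The Main Lemma of* [7]. If $m+\mu\le 2c_0d/\ell$, then, with probability $1-o(1)$, for every $I$ of density $0<\rho\le\rho_0$ the density of $F(I)$ is at most

$$C\rho\bigl(\rho\log(1/\rho)+(\mu\ell/d)^{2/3}\bigr).$$

(E) *Random graphs* [4, 16]. For $3\le d\le n/2$, a uniformly random $d$-regular graph has $\mu\le C\sqrt d$ with probability $1-o(1)$.

## 5. RESULTS

We assume (1) throughout, and put

$$D=\frac{\log n}{\log d},\qquad Q=\log_2\frac{\log d}{\log(d/m)}.$$

*Arbitrary Graphs.* The first theorem needs no assumption on connectivity.

THEOREM 1. *For every $d$-regular graph, with probability $1-o(1)$,*

$$T\ge\max\{D,\;Q,\;\log^*m\}-O(1).$$

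*Well-Connected Graphs.* Here the lower bound has the right order.

THEOREM 2. *Fix $0<\gamma\le1/2$, and suppose that $\mu\log n\le d^{1-\gamma}$. With probability $1-o(1)$,*

$$T\le Q+\log^*m+O(D),$$

*and consequently $T=\Theta(D+Q+\log^*m)$.*

Since $Q$ and $\log^*m$ have coefficient one in both theorems, we get more when $D$ is bounded.

COROLLARY 1. *Suppose, in addition, that $d\ge n^\gamma$, as for the complete graph. With probability $1-o(1)$,*

$$T=\begin{cases}\log^*m+O(1)&\text{if } m\le d^{1-\gamma},\\[2pt] \log_2\log n-\log_2\log\log n+O(\log^*n)&\text{if } m=\lfloor c_0d/\log n\rfloor.\end{cases}$$

*The Diameter Term.* Its coefficient depends on the number of memories.

THEOREM 3. (a) *If $\mu^2\le md/\log^7n$, then, with probability $1-o(1)$,*

$$T\ge\frac{\log n}{\log(d/\sqrt m)+\log\log n}+Q-O(1).$$

(b) *Let $G$ be a uniformly random $d$-regular graph, independent of the memories, with $d\le n/2$ and $\log d/\log\log n\to\infty$. With probability $1-o(1)$,*

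$$T=(1+o(1))\frac{\log n}{\log(d/\sqrt m)}+Q+O(\log^*m).$$

*Remark.* We do not decide whether $\log^*m$ must be added to the other two terms when those are unbounded. Nor do we know whether the spectral assumption in Theorem 3(a) is needed.

## 6. PROOFS

The main task is to construct predecessors. We first look for a fractional one, that is, a vector $p\ge0$ such that $Wp$ is large exactly on a prescribed set. By duality, this reduces to a lower estimate for $Wy$ that holds for all $y$ at once. Because the estimate is uniform, the construction can be iterated even though the sets depend on the memories. Dense error sets, which account for $\log^*m$, are treated separately.

### 6.1. *Typical Weights*

LEMMA 1. *With probability $1-o(1)$, the following hold for all $j,k\in V$, all $y\in\mathbf R^V$, and all nonempty $I\subseteq V$:*

(i) $|w(j,V)-d|\le d/2$;

(ii) $|w_{jk}|\le3\sqrt{m\ell}$;

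(iii) $\bigl|\,|\sum_jy_ju_j|-\sqrt M|y|\,\bigr|\le\ell\,\|y\|_1$;

(iv) $|u(I)|\le4\sqrt{mn}+4|I|\sqrt{\min\{m,\log(en/|I|)\}}$.

*Proof.* The variables $w(j,V)-d$ and $(u_j,u_k)$, $j\ne k$, are sums of $dM$ and $M$ independent signs. So (i) and (ii) follow from Hoeffding's inequality and (1). Part (iii) follows from (A) and Markov's inequality.

For (iv), take a $\frac12$-net of the unit sphere of $\mathbf R^M$ with at most $5^M$ points. For $z$ in the net and $|I|=s$, we have $\mathbf P((u(I),z)>t)\le e^{-t^2/2s}$. Choose $t^2=4s(m+s\log(en/s))$. The probability that $|u(I)|>2t$ for some $I$ is at most $\sum_{s=1}^n(s/en)^s=o(1)$. Combine this with the trivial bound $|u(I)|\le s\sqrt m$. ∎

By (i), the memory is stable without ties, and

$$w(j,I)\ge d\ \Longrightarrow\ j\in F(I)\ \Longrightarrow\ w(j,I)\ge d/4. \tag{2}$$

### 6.2. *A Lower Estimate for the Weight Matrix*

Define

$$\phi(t)=\max_{0\le r\le1}\,(rt-r^2/2).$$

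Thus $\phi(t)$ equals $0$, $t^2/2$, and $t-\frac12$ on $(-\infty,0]$, $[0,1]$, and $[1,\infty)$, respectively. It is convex, nondecreasing, and 1-Lipschitz, and $\phi(\sqrt t)$ is concave for $t\ge0$. Also,

$$s^2\phi(t)\le\phi(st)\le s\phi(t)\qquad(0\le s\le1). \tag{3}$$

THEOREM 4. *Let $G$ be any $d$-regular graph, and let $m\ge2$. With probability $1-o(1)$, every $y$ with $\|y\|_1\le n^2$ satisfies*

$$\sum_k\phi\bigl((Wy)_k\bigr)\ge\sum_k\phi\Bigl(\frac{\sqrt m\,|y_{N(k)}|}{200}\Bigr)-d\ell^2\|y\|_1 .$$

The use of (B) for lower bounds follows Mendelson [13]. The rows of $W$ are dependent, so we split $V$ at random, as in the decoupling argument of Bourgain and Tzafriri [2]. To get a lower bound from the splitting, we make the two parts very unequal.

*Proof.* If $\|y\|_1\le1/n$, the sum on the right is at most $md|y|^2\le d\|y\|_1$, and there is nothing to prove. So let $1/n\le\|y\|_1\le n^2$.

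For $Y\in\mathbf R^M$, let $\psi(Y)=\mathbf E\phi((u,Y))$, where $u$ is uniform in $\{\pm1\}^M$. Khintchine's inequality gives $\mathbf E(u,Y)^+\ge|Y|/4$. Applying Jensen's inequality to $\phi(t)$ and to $\phi(\sqrt t)$, we get

$$\phi(|Y|/4)\le\psi(Y)\le\phi(|Y|). \tag{4}$$

For a fixed $U\subseteq V$, put

$$Y_k(U,y)=\sum_{j\in N(k)\cap U}y_ju_j,\qquad Z_k(U,y)=\phi\bigl((u_k,Y_k(U,y))\bigr)-\psi\bigl(Y_k(U,y)\bigr).$$

Given the $u_j$ with $j\in U$, the terms $Z_k$ with $k\notin U$ are independent and centred. By (B), for every $R>0$,

$$\mathbf E\sup_{\|y\|_1\le R}\Bigl|\sum_{k\notin U}Z_k(U,y)\Bigr|\le4R\,\mathbf E\max_{j\in U}\Bigl|\sum_{k\in N(j)\setminus U}\epsilon_k(u_k,u_j)\Bigr|\le4R\sqrt{2dm\log 2n}\le4Rd.$$

Here we used that each inner sum consists of at most $dm$ independent signs. Summing over $O(\ell)$ dyadic values of $R$ shows that

$$Z(U)=\sup_{1/n\le\|y\|_1\le n^2}\frac1{\|y\|_1}\Bigl|\sum_{k\notin U}Z_k(U,y)\Bigr|$$

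has expectation at most $Cd\ell$.

Now let $U$ contain each vertex independently with probability $\theta=10^{-4}$, and write $\mathbf E_U$ for the average over $U$ alone. By Markov's inequality, with probability $1-o(1)$ the memories satisfy $\mathbf E_U[Z(U)+Z(\bar U)]\le d\ell^{3/2}$. Fix memories with this property and those of Lemma 1. Then fix $y$.

Since $G$ has no loops, $Z_k(U,y)$ does not depend on whether $k\in U$. Hence

$$\mathbf E_U\sum_{k\notin U}Z_k(U,y)=(1-\theta)\,\mathbf E_U\sum_{k\in V}Z_k(U,y).$$

The same holds for $\bar U$ with the factor $\theta$, and for $-y$ in place of $y$. Therefore

$$\Bigl|\mathbf E_U\sum_{k\in V}Z_k(U,-y)\Bigr|+\Bigl|\mathbf E_U\sum_{k\in V}Z_k(\bar U,y)\Bigr|\le Cd\ell^{3/2}\|y\|_1. \tag{5}$$

We have

$$(Wy)_k=(Ay)_k+(u_k,Y_k(\bar U,y))+(u_k,Y_k(U,y)).$$

Dropping the first term changes $\sum_k\phi((Wy)_k)$ by at most $\|Ay\|_1\le d\|y\|_1$. To the other two terms we apply

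$$\phi(s+t)\ge2\phi(s/2)-\phi(-t)\ge\tfrac12\phi(s)-\phi(-t),$$

which follows from convexity and (3). Average over $U$, and use (5), (4), and Lemma 1(iii), in this order. The last of these costs at most $2\ell\sum_k\|y_{N(k)}\|_1=2d\ell\|y\|_1$. We obtain

$$\sum_k\phi((Wy)_k)\ge\sum_k\mathbf E_U\Bigl[\tfrac12\phi\bigl(\tfrac14\sqrt M|y_{N(k)\setminus U}|\bigr)-\phi\bigl(\sqrt M|y_{N(k)\cap U}|\bigr)\Bigr]-Cd\ell^{3/2}\|y\|_1 .$$

Let $\sigma_k=\sqrt M|y_{N(k)}|$. By convexity and (3), the first term in brackets has mean at least $\frac12\phi((1-\theta)\sigma_k/4)\ge\phi(\sigma_k)/50$. By the concavity of $\phi(\sqrt t)$ and (3), the second has mean at most $\phi(\sqrt\theta\,\sigma_k)\le\phi(\sigma_k)/100$. The difference is at least $\phi(\sigma_k)/100\ge\phi(\sigma_k/100)$. Since $\sqrt M\ge\sqrt m/2$, the theorem follows. ∎

### 6.3. *Predecessor Lemma*

Define the *congestion* of a nonempty set $J$ by

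$$\Delta(J)=\max_{\emptyset\ne S\subseteq J}\frac{|A1_S|^2}{d|S|}.$$

The entries of $A1_S$ are nonnegative integers with sum $d|S|$. Also, $|A1_S|^2\le d^2|S|^2/n+\mu^2|S|$. Hence

$$1\le\Delta(J)\le\max_k|N(k)\cap J|,\qquad \Delta(J)\le\frac{\mu^2}d+\frac{d|J|}n. \tag{6}$$

MAIN LEMMA. *For every $d$-regular graph, the following holds with probability $1-o(1)$. Let $J\ne\emptyset$ and $\Delta\ge\Delta(J)$, and suppose that $q=2000\sqrt{\Delta/m}$ is at most $\ell^{-3}$. Then there is a set $I$ with $F(I)=J$ and*

$$|I|\le C\min\Bigl\{d|J|\sqrt{\ell/m},\ \sqrt{nd|J|/m}\Bigr\},\qquad\max_k|N(k)\cap I|\le2qd .$$

The passage from a lower estimate to a small preimage is the duality familiar from the quotient property in compressed sensing [17]. The last step is randomized rounding [14].

*Proof.* The hypothesis forces $m\ge\ell^6$ and $d\ge\ell^7$. Fix memories for which Lemma 1 and Theorem 4 hold.

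*Sharing out the neighbours.* For every nonempty $S\subseteq J$,

$$\sum_{j\in S}\sum_{k\in N(j)}|N(k)\cap S|=|A1_S|^2\le\Delta d|S|.$$

So some $j\in S$ has at least $d/2$ neighbours $k$ with $|N(k)\cap S|\le2\Delta$. Starting from $S=J$, let such a $j$ *claim* these neighbours, delete $j$ from $S$, and repeat.

Let $\nu_k$ be the number of claims on $k$. When $k$ is first claimed, at most $2\Delta$ of its neighbours remain in $S$. Thus $\nu_k\le2\Delta$, and clearly $\sum_k\nu_k\le d|J|$. By the Cauchy–Schwarz inequality,

$$\sum_k\sqrt{\nu_k}\,|y_{N(k)}|\ge\sum_k\ \sum_{j\text{ claims }k}|y_j|\ge\frac d2\|y_J\|_1 .$$

On the right side of Theorem 4, use $\phi(t)\ge rt-r^2/2$ with $r=\sqrt{\nu_k/(2\Delta)}$. The sum there is then at least $(3d/q)\|y_J\|_1-\Gamma$, where $\Gamma=d|J|/(4\Delta)$. Since $\ell^2\le1/(8q)$, we obtain

$$\sum_k\phi((Wy)_k)\ge\frac{2d}q\|y_J\|_1-\frac d{8q}\|y_{\bar J}\|_1-\Gamma\qquad(\|y\|_1\le n^2). \tag{7}$$

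*A fractional predecessor.* Consider

$$\Phi(r,y)=\frac{|r|^2}2+\sum_{j\in J}y_j\Bigl(\frac{2d}q-(Wr)_j\Bigr)+\sum_{j\notin J}y_j\Bigl(\frac d{8q}-(Wr)_j\Bigr),$$

where $r\in[0,1]^V$, $y_j\in[0,n]$ for $j\in J$, and $y_j\in[-n,0]$ for $j\notin J$. By the symmetry of $W$ and the definition of $\phi$, inequality (7) says that $\min_r\Phi(r,y)\le\Gamma$ for every such $y$.

The function $\Phi$ is convex in $r$ and affine in $y$. By the minimax theorem, there is one $r$ with $\Phi(r,y)\le\Gamma$ for all $y$. Taking $y=0$ gives $|r|^2\le2\Gamma$. Taking $y$ with a single nonzero entry $\pm n$, and using $\Gamma/n\le d$, gives

$$(Wr)_j\ge \frac{2d}q-d\quad(j\in J),\qquad (Wr)_j\le \frac d{8q}+d\quad(j\notin J).$$

Let $p$ be obtained from $qr$ by replacing the entries below $\tau=1/(100\sqrt{m\ell})$ with zero. By Lemma 1(ii), this changes each coordinate of $W(qr)$ by at most $0.03d$. Hence

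$$(Wp)_j\ge1.9d\quad(j\in J),\qquad(Wp)_j\le0.16d\quad(j\notin J). \tag{8}$$

Moreover, $0\le p_k\le q$, and

$$|p|^2\le2\Gamma q^2\le Cd|J|/m,\qquad\|p\|_1\le\min\{|p|^2/\tau,\ \sqrt n\,|p|\}. \tag{9}$$

*Rounding.* Put each $k$ into $I$ independently with probability $p_k$. Then $w(j,I)$ has mean $(Wp)_j$ and variance at most $9qdm\ell\le d^2\ell^{-3}$. Its summands are bounded by $3\sqrt{m\ell}\le\sqrt d\le d\ell^{-3}$. By Bernstein's inequality, it deviates from its mean by more than $d/20$ with probability at most $2e^{-c\ell^3}$. So (8) and (2) give $F(I)=J$ with probability $1-o(1)$.

Since $qd\ge\sqrt d\ge\ell^3$, Chernoff's inequality gives $\max_k|N(k)\cap I|\le2qd$ with probability $1-o(1)$. Finally, $|I|\le2\|p\|_1$ with probability at least $1/2$. Some $I$ has all three properties, and (9) bounds its size. ∎

Taking $\Delta=2m/\ell^7$ and using (6), we see that on a well-connected graph every state near the memory can be reached from another one.

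COROLLARY 2. *If $\mu^2\le md/\ell^7$, then, with probability $1-o(1)$, every set of density $\rho\le\alpha/\ell^7$ has a predecessor of density at most*

$$C\min\bigl\{\rho d\sqrt{\ell/m},\ \sqrt{\rho/\alpha}\bigr\}.$$

### 6.4. *Dense Error Sets*

We first make Example 3 precise. A parity argument keeps every neuron away from its threshold, so the trajectory can be followed exactly on any graph.

LEMMA 2. *If $m\le d/\ell^2$, then $T\ge\log^*m-O(1)$ with probability $1-o(1)$.*

*Proof.* We may assume that $m$ exceeds a large constant depending on $\rho_0$. Let $s$ be the largest power of two with $2^s\le(\log m)^{1/4}$. Then $s^2\le M$, $2^s\le\ell^{1/4}$, and $\log^*s=\log^*m-O(1)$.

Let $X_j$ be the sum of the first $s$ coordinates of $u_j$, and let $X$ have the same distribution. These variables take even values. For even $b$ with $0<b\le s$, put

$$H_b=\{j:X_j\ge b\},\qquad\pi_b=\mathbf P(X\ge b)<\tfrac12,\qquad\beta_b=\mathbf E[X1_{X\ge b}]/s.$$

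By symmetry, $\beta_b$ is the expectation of $1_{X\ge b}$ times any one of the $s$ signs. Thus, when the error set is $H_b$, the input to $j$ has conditional mean

$$d\,(1-2\pi_b-2\beta_bX_j) \tag{10}$$

given $u_j$.

Since $s$ is a power of two, $\binom si$ is even for $0<i<s$. Hence $2^s\pi_b$ is odd. Also, $2^s\beta_b$ is an integer and $X_j$ is even. It follows that $2^{s-1}(1-2\pi_b-2\beta_bX_j)$ is an odd integer. So (10) has absolute value at least $2d\ell^{-1/4}$.

Given $u_j$, the contribution to the input from $v^1$ and the first $s$ coordinates is a sum of $d$ independent terms, each bounded by $s+1\le2\sqrt m$. The rest is a sum of at most $dm$ independent signs. By Hoeffding's inequality and $m\le d/\ell^2$, the input differs from (10) by more than $d\ell^{-1/4}$ with probability at most $4e^{-c\ell^{3/2}}$. Therefore, with probability $1-o(1)$, for all $b$,

$$F(H_b)=\{j:X_j>(1-2\pi_b)/(2\beta_b)\}. \tag{11}$$

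We have $s\beta_b/\pi_b=\mathbf E[X\mid X\ge b]\ge\mathbf EX^+\ge\sqrt s/4$. So the threshold in (11) lies strictly between $0$ and $2\sqrt s/\pi_b$. Recall the standard binomial estimate $\mathbf P(X\ge z\sqrt s)\ge e^{-Cz^2}$ for $1\le z\le\sqrt s$. It shows that, as long as $\pi_b\ge2/\sqrt s$, we have $F(H_b)=H_{b'}$ with $0<b'\le s$ and

$$\pi_{b'}\ge\exp(-C_1/\pi_b^2),$$

where $C_1\ge1$ is an absolute constant. In terms of $g=4C_1/\pi_b^2$, this gives $g'\le4C_1e^{g/2}\le e^g$.

The atoms of $X$ have size $O(s^{-1/2})$, so we can start from a $b$ with $\rho_0/4\le\pi_b\le\rho_0/2$. With probability $1-o(1)$, we have $|H_b|\le\rho_0n$ and $H_s\ne\emptyset$. The quantity $g$ is initially bounded, and it needs $\log^*s-O(1)$ steps to exceed $C_1s$. Until then the error set contains $H_s$. ∎

The next lemma shows that on a well-connected graph no dense set does substantially better.

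LEMMA 3. *Let $\eta=\sqrt\alpha+\mu/d$. With probability $1-o(1)$, the following holds for every set $I$ of density $0<\rho\le\rho_0$. If $F(I)$ has density $\rho'$, then either $\rho'\le C\eta$, or*

$$1/\rho\le m\quad\text{and}\quad1/\rho'\ge e^{1/\rho}.$$

*Proof.* Let $B_{jk}=A_{jk}-d/n$. Then $\|B\|=\mu$ and $\|B\|_F^2\le nd$. For any sets $I$ and $J$,

$$(1_J,W1_I)=\frac dn\bigl(|I||J|+(u(I),u(J))\bigr)+(1_J,B1_I)+\sum_{j\in J,\,k\in I}B_{jk}(u_j,u_k).$$

The second term is at most $\mu n$. The third is a quadratic form in $nM$ signs, with nonpositive mean, operator norm at most $\mu$, and squared Frobenius norm at most $mnd$. Apply (C) with $t=2n$. With probability $1-o(1)$, the third term is at most $C\eta dn$ for all $4^n$ pairs $I,J$.

Now take $J=F(I)$, which we may assume nonempty. By (2), the left side is at least $d\rho'n/4$. Put $h=\log(e/\rho)$ and $h'=\min\{m,\log(e/\rho')\}$. Using Lemma 1(iv), together with $m/n\le\alpha$, $\rho\sqrt h\le1$, and $\rho'\sqrt{h'}\le1$, we get

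$$\rho'\le C\rho\rho'\sqrt{hh'}+C\eta .$$

If $\rho'>2C\eta$, then $h'\ge1/(4C^2\rho^2h)$. This is at least $1+1/\rho$ when $\rho_0$ is small enough, and both inequalities follow. ∎

### 6.5. *Proofs of the Theorems*

The lower bounds use the sequence $L_t=2^{-t}\log d-2a$. It satisfies

$$L_{t+1}=L_t/2-a,\qquad\text{and}\qquad L_t\ge8a\ \text{ for } t\le Q-4. \tag{12}$$

*Proof of Theorem 1.* Example 1 and Lemma 1(i) give $T\ge D-O(1)$.

Next, let $J_0$ be a single vertex. We construct sets $J_t$ with $F(J_{t+1})=J_t$ and

$$\max_k|N(k)\cap J_t|\le de^{-L_t}. \tag{13}$$

This holds for $t=0$. Given $J_t$ with $t\le Q-4$, take $\Delta=de^{-L_t}$, as (6) allows. By (12),

$$q=2000\,e^{(a-L_t)/2}\le2000\,\ell^{-7/2}\le\ell^{-3}.$$

The Main Lemma supplies $J_{t+1}$. Since $a\to\infty$, we have $2q\le e^{-L_{t+1}}$, so (13) persists.

Summing $|N(k)\cap J_t|$ over $k$ shows that $J_t$ has density at most $e^{-L_t}$. For each predecessor constructed, this is at most $e^{-3a}\le\rho_0$. As $F^t(J_t)=J_0\ne\emptyset$, we get $T\ge Q-O(1)$.

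If $m\le d/\ell^2$, the remaining bound is Lemma 2. Otherwise $a<2\log\ell$. Then either $\log d\le\sqrt\ell$ and $D\ge\sqrt\ell$, or $Q\ge\log_2(\sqrt\ell/(2\log\ell))$. Both quantities exceed $\log^*n$ for large $n$. ∎

*Proof of Theorem 2.* Here $\eta\le2e^{-\gamma a}=o(1)$. The second alternative of Lemma 3 can occur at most $\log^*m+O(1)$ times in succession. So within that many steps the density $\rho$ falls to $C\eta$ or less. At that point $L=\log(1/\rho)$ is at least $\gamma a/2$, which tends to infinity.

Since $\mu=o(d/\ell)$, fact (D) applies. It says that one step changes $L$ to

$$L'\ge\min\bigl\{2L-\log L,\ L+\tfrac23\gamma\log d\bigr\}-C.$$

While $L\le\frac12\gamma\log d$, this gives $L'\ge2L(1-L^{-1/2})\ge\frac32L$. Because $L$ grows geometrically from a large value, the product of the factors $1-L^{-1/2}$ is at least $1/2$. After $t$ such steps, therefore, $L\ge2^{t-2}\gamma a$. This stage ends within $Q+2$ steps.

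From then on, each step adds at least $\frac14\gamma\log d$ to $L$. After $O(D)$ further steps we have $L>\ell$, and no errors remain. The order of $T$ now follows from Theorem 1 and $T\ge1$. ∎

*Proof of Theorem 3(a).* Corollary 2 applies to all densities up to $\alpha^8=e^{-8a}$, and hence to all densities up to $d^{-8}$. Let $R=d\ell/\sqrt m\ge\sqrt d$. Starting from a single vertex, take predecessors

$$t_1=\max\bigl\{0,\lfloor(\ell-8\log d)/\log R\rfloor\bigr\}\ge\ell/\log R-17$$

times. Each step multiplies the density by at most $R$, so all these steps are permitted. The resulting set has density at most $\max\{1/n,d^{-8}\}\le e^{-L_0}$.

Now use the second bound in Corollary 2. By (12), for $t\le Q-4$, a set of density at most $e^{-L_t}$ has a predecessor of density at most

$$Ce^{(a-L_t)/2}\le e^{-L_{t+1}}\le\rho_0 .$$

Thus $T\ge t_1+Q-O(1)$. ∎

*Proof of Theorem 3(b).* By (E), we may assume $\mu\le C\sqrt d$. If $m\ge\ell^8$, the lower bound follows from part (a), because $\log(d/\sqrt m)\ge\frac12\log d$ and $\log\ell=o(\log d)$. If $m<\ell^8$, then $Q=o(1)$ and $\log(d/\sqrt m)\sim\log d$, so it follows from Theorem 1.

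For the upper bound, apply the proof of Theorem 2 with $\gamma=1/3$. After $Q+\log^*m+O(1)$ steps the density is at most $d^{-5}$. If $n<d^5$, we are done, so assume $n\ge d^5$.

We claim that, with probability $1-o(1)$, every set of $s\le n/d^3$ vertices spans at most $2s$ edges. This is a standard switching argument (see McKay [12]). Let $H$ be a set of at most $nd/8$ pairs, and let $jk\notin H$. In a $d$-regular graph containing $H$ and $jk$, there are at least $nd-2|H|-4d^2\ge nd/2$ oriented edges $j'k'\notin H$ with both ends outside $N(j)\cup N(k)$. Replacing $jk,j'k'$ by $jj',kk'$ gives a $d$-regular graph containing $H$, and each graph arises in at most $d^2$ ways. Hence $\mathbf P(jk\in G\mid H\subseteq G)\le2d/n$. The claim therefore fails with probability at most

$$\sum_{1\le s\le n/d^3}\binom ns\binom{\binom s2}{2s}\Bigl(\frac{2d}n\Bigr)^{2s}\le\sum_{s\ge1}(6/d)^s=o(1).$$

Let $I$ have density at most $d^{-5}$, and let $J=F(I)$. By (2) and Lemma 1(ii), each vertex of $J$ has at least $\kappa=d/(12\sqrt{m\ell})$ neighbours in $I$, and $\kappa\to\infty$. In particular $|J|\le d|I|$, so the claim applies to $I\cup J$. It gives $\kappa|J|\le4(|I|+|J|)$, and thus $|J|\le8|I|/\kappa$. The remaining errors disappear within

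$$\frac{\ell}{\log(\kappa/8)}+1=(1+o(1))\frac{\log n}{\log(d/\sqrt m)}+1$$

steps. ∎
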